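# Transmit with Regrets: The Price of Imperfect Channel State Information in MIMO–OFDM Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-antenna, multi-carrier transmitter that adapts its signal covariance to an arbitrarily varying channel, which it observes only through noisy pilots. Exponential learning has $O(\sqrt T)$ regret over $T$ slots when it is supplied with unbiased, bounded-variance estimates of the rate gradient. We show that pilots of bounded energy cannot supply such estimates, and we determine the minimax regret over all transmit and training policies up to polylogarithmic factors in $T$. For any fixed peak pilot energy and peak signal-to-noise ratio (SNR) $b^2$, the minimax regret is
$$T^{\,1-\frac{2\operatorname{arcsinh}(1/b)+o(1)}{\log\log T}}.$$
Thus no-regret learning is possible, but not at any polynomial rate. The regret exponent falls to $1/2$ at a critical pilot energy proportional to $\log T$. At high SNR we find the whole trade-off in closed form, and the critical energy is $\frac1{16}\log T$. In contrast, any positive budget on the *average* pilot energy allows $O(\sqrt T)$ regret. The main step is a reduction of the matrix problem to an extremal problem for entire functions of one variable.

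## I. Introduction

An unlicensed user of a cognitive radio network has little control over the medium in which it operates. Licensed users come and go, other transmitters change their signals, and the channel fades. A user with several antennas and subcarriers must therefore keep redistributing its power over space and frequency, without a statistical model of what will happen next.

Mertikopoulos and Belmega [1] formulated this task as a regret minimization problem and proposed to solve it by matrix exponential learning. A central feature of their approach is robustness to imperfect channel state information (CSI): their $O(\sqrt T)$ regret guarantee is stated for measurement errors of any magnitude. Similar guarantees have since been given for power control and energy efficiency [2], [3]; see [4] for a survey.

The system model of [1] gives the user unbiased estimates of the *channel*, whereas the analysis assumes unbiased estimates of the *gradient* of the rate. The gradient is a nonlinear function of the channel, so the first assumption does not imply the second. Working directly with channel errors of size $\delta$, Yu and Neely [5] obtained a gap of $O(\delta)$ per slot, which gives a regret bound linear in $T$. Mertikopoulos and Moustakas [6] built an unbiased gradient estimator from the sample covariance of Gaussian signals, but Gaussian signals have unbounded peak energy. In kernel learning, Cesa-Bianchi, Shalev-Shwartz and Shamir [7] obtained unbiased gradients from a random, unbounded number of noisy copies of each example. They also showed that one copy does not suffice if the noise law is unknown.

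These results leave open the basic case of peak-limited pilots in Gaussian noise of known variance. Can the user attain no regret in this case? If so, how fast, and how much training does the square-root rate require? We answer these questions with matching upper and lower bounds.

Our methods draw on statistical functional estimation. Approximating a function by polynomials and estimating these without bias is a standard device [8], and unbiased estimators of MIMO channel moments appear in [9]. Our converse uses the duality between bias–variance trade-offs and two-point testing developed by Polyanskiy and Wu [10], who also evaluate such trade-offs by complex analysis. Rates between logarithmic and polynomial are familiar in deconvolution [11], and Kang, Polyanskiy and Teh [12] proved an upper bound of the form $T^{1-c/\log\log T}$ for empirical Bayes estimation of analytic functions.

Two further ingredients are needed here. The first is a numerical range argument, which shows that a scalar estimator extends to channel matrices with no loss in the exponent. The second is a pair of fading laws in which the best beam direction is hidden in the correlation between a strong antenna and a weak one. These laws show that the bias–variance bound of exponential learning cannot be improved by any policy, apart from polylogarithmic factors.

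### Paper Outline and Summary of Results

Section II presents the model. Section III develops the two components of our policy, a learning rule and a family of gradient estimators. In Section IV we characterize the minimax regret under a peak energy constraint (Theorem 1). We then evaluate it for sublogarithmic energy, high SNR and logarithmic energy (Corollaries 1–3), and contrast it with an average energy constraint (Theorem 2). All proofs are in the appendix.

## II. System Model

### A. The Network Model

Consider a user with $m\ge2$ transmit antennas, $n\ge1$ receive antennas and $K\ge1$ subcarriers. As in [1], interference is treated as noise and absorbed into effective channel matrices $\mathbf H_k(t)\in\mathbb C^{n\times m}$. We also absorb the total transmit power into these matrices, so the set of transmit profiles is
$$\mathcal X=\{\mathbf Q=\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_K):\ \mathbf Q_k\succeq0,\ \operatorname{tr}\mathbf Q=1\}.$$
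There are no further caps on individual subcarriers, as in the main theorem of [1].

With $\mathbf H=\operatorname{diag}(\mathbf H_1,\dots,\mathbf H_K)$, the rate and its gradient are
$$\Phi(\mathbf Q;\mathbf H)=\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger),\qquad \mathbf M=\mathbf H^\dagger(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger)^{-1}\mathbf H. \tag{1}$$
The channel sequence is fixed in advance and is arbitrary, subject to $\|\mathbf H(t)\|\le b$. Thus $b^2$ is the peak SNR. Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are natural.

### B. Pilot Feedback and Minimax Regret

The user knows $b$ and the horizon $T\ge3$. Each slot $t$ proceeds as follows:

1. Using past observations and private randomness, the user selects $\mathbf Q(t)\in\mathcal X$ and pilot matrices $\mathbf X_k(t)$, each with $m$ rows and any finite number of columns.
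2. The user obtains the rate $\Phi(\mathbf Q(t);\mathbf H(t))$.
3. The user observes only the matrices $\mathbf H_k(t)\mathbf X_k(t)+\mathbf Z_k(t)$, where the noise has independent $\mathcal{CN}(0,1)$ entries.

The *pilot energy* of the slot is $E(t)=\max_k\|\mathbf X_k(t)\|^2$, measured in units of the energy of one full-power channel use. The regret is
$$\operatorname{Reg}_T=\max_{\mathbf Q\in\mathcal X}\sum_{t=1}^T\big[\Phi(\mathbf Q;\mathbf H(t))-\Phi(\mathbf Q(t);\mathbf H(t))\big].$$
Our object of study is the minimax regret
$$R_T(E)=\inf_{\text{policies with }E(t)\le E}\ \ \sup_{\mathbf H(1),\dots,\mathbf H(T)}\ \mathbb E[\operatorname{Reg}_T].$$

*Remark 1.* The pilot $\mathbf X_k=\sqrt E\,\mathbf I$ yields the unbiased channel estimate
$$\hat{\mathbf H}_k=\mathbf H_k+E^{-1/2}\mathbf Z_k. \tag{2}$$
No pilot of energy at most $E$ is more informative. Indeed, with fresh noise $\mathbf Z'$, the matrix $\hat{\mathbf H}_k\mathbf X_k+\mathbf Z'(\mathbf I-\mathbf X_k^\dagger\mathbf X_k/E)^{1/2}$ has the law of the observation in step 3. Hence $R_T(E)$ is exactly the minimax regret of a user who observes (2) after each slot. Known data symbols may be counted among the columns of $\mathbf X_k$.

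To keep track of all parameters at once, we set
$$\Lambda=\log T+b+b^{-1}+E+E^{-1},\qquad \eta=\Lambda^{-10}.$$
We write $A\lesssim B$ if $A\le\Lambda^CB$ for some $C$ depending only on $K,m,n$. Since $\Lambda\ge5$, this notation also absorbs constant factors.

## III. Exponential Learning and Gradient Estimation

### A. The Learning Component: Biased Gradients

Given Hermitian block-diagonal gradient estimates $\hat{\mathbf M}(t)$, we use exponential learning with a single matrix exponential across all subcarriers:
$$\mathbf Q(t)=\frac{\exp(\gamma\mathbf Y(t-1))}{\operatorname{tr}\exp(\gamma\mathbf Y(t-1))},\qquad \mathbf Y(t)=\mathbf Y(t-1)+\hat{\mathbf M}(t),\qquad \mathbf Y(0)=0. \tag{XL}$$
The rate need not be strongly concave. Nevertheless, a bias that factors through the channel enters the regret only quadratically.

**Proposition 1.** *Suppose that, conditionally on the past, $\hat{\mathbf M}(t)$ has mean $\mathbf M(t)-\mathbf H(t)^\dagger\mathbf R(t)\mathbf H(t)$, where $\mathbf R(t)$ is Hermitian and $\|\mathbf R(t)\|\le\epsilon$. Suppose also that $\mathbb E\|\hat{\mathbf M}(t)\|^2\le\Sigma^2$. Then (XL) with $\gamma=\Sigma^{-1}\sqrt{2\log(Km)/T}$ satisfies*
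$$\mathbb E[\operatorname{Reg}_T]\le\Sigma\sqrt{2T\log(Km)}+\tfrac12Kn(1+b^2)^2\epsilon^2T. \tag{3}$$

*Proof:* See Appendix A. ∎

### B. The Estimation Component: Removing the Poles

The obstacle to estimating $\mathbf M$ is the pair of poles of $1/(1+z^2)$ at $z=\pm i$. To remove them, call $U$ a *filter* if it is an even entire function, real on $\mathbb R$, with $U(i)=1$. A filter defines an entire function $F$ and a surrogate gradient by
$$F(z^2)=\frac{1-U(z)}{1+z^2},\qquad \mathbf M^U=\mathbf H^\dagger F(\mathbf H\mathbf Q\mathbf H^\dagger)\mathbf H. \tag{4}$$
Let $I=[-b,b]$ and $d(z)=\operatorname{dist}(z,I)$, and put
$$\|U\|_I=\max_{z\in I}|U(z)|,\qquad \|U\|_E=\sup_{z\in\mathbb C}|U(z)|\,e^{-E\,d(z)^2}.$$
The spectrum of $\mathbf H\mathbf Q\mathbf H^\dagger$ lies in $[0,b^2]$, where $(1+x)^{-1}-F(x)=U(\sqrt x)/(1+x)$. An unbiased estimator of $\mathbf M^U$ therefore meets the bias condition of Proposition 1 with $\epsilon=\|U\|_I$. The second norm will control its variance.

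*1) A simple case: split pilots.* Let $\mathsf C_N$ be the Chebyshev polynomial of even degree $N\ge2$, and take $U(z)=\mathsf C_N(z/b)/\mathsf C_N(i/b)$. Divide the pilot energy in half to obtain two independent channel estimates $\mathbf H'$ and $\mathbf H''$, and set
$$\hat{\mathbf M}=\text{Hermitian part of }\ \mathbf H''^\dagger F(\mathbf H'\mathbf Q\mathbf H''^\dagger)\,\mathbf H'. \tag{5}$$
This takes $O(N)$ matrix multiplications per subcarrier. From now on, write
$$\alpha=\operatorname{arcsinh}(1/b).$$

**Proposition 2.** *The estimator (5) has mean $\mathbf M^U$. Moreover, $\|U\|_I\le2e^{-\alpha N}$ and $\mathbb E\|\hat{\mathbf M}\|^2\le[c(1+N/E)]^N$, where $c$ depends only on $b,K,m,n$.*

*2) The general case.* Splitting the pilot doubles the noise variance, which matters when $E$ is of order $\log T$. To avoid this loss we use Stefanski's device of adding imaginary noise [13]. For $\mathbf A,\mathbf B\in\mathbb C^{n\times m}$, let
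$$\Gamma_k(\mathbf A,\mathbf B)=(\mathbf A^\dagger+i\mathbf B^\dagger)\,F\big((\mathbf A+i\mathbf B)\mathbf Q_k(\mathbf A^\dagger+i\mathbf B^\dagger)\big)\,(\mathbf A+i\mathbf B).$$
Averaging over an auxiliary matrix $\mathbf Z'$ with independent $\mathcal{CN}(0,1)$ entries, define
$$\hat{\mathbf M}_k=\mathbb E_{\mathbf Z'}\,\Gamma_k(\hat{\mathbf H}_k,E^{-1/2}\mathbf Z'). \tag{6}$$

**Proposition 3.** *Let $U$ be a filter with $\|U\|_{(1-\eta/2)E}\le V$, where $V\ge1$. Then the estimator (6) is well defined and Hermitian, has mean $\mathbf M^U$, and satisfies $\mathbb E\|\hat{\mathbf M}\|^2\lesssim V^2$.*

*Proof of Propositions 2 and 3:* See Appendix C. ∎

## IV. The Minimax Regret of the Full MIMO–OFDM Problem

### A. Learning under a Peak Energy Constraint

Combining the two components gives the following policy.

> **Algorithm 1: Filtered exponential learning**
>
> Parameters: a filter $U$ and a step size $\gamma$. Initialize $\mathbf Y\leftarrow0$.
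>
> In each slot:
> 1. Transmit with $\mathbf Q\leftarrow\exp(\gamma\mathbf Y)/\operatorname{tr}\exp(\gamma\mathbf Y)$.
> 2. Sound every subcarrier with pilot energy $E$.
> 3. Compute $\hat{\mathbf M}$ by (5) or (6), and set $\mathbf Y\leftarrow\mathbf Y+\hat{\mathbf M}$.

Optimizing (3) over the filter leads to the quantity
$$\mathcal V(T,E)=\inf_{\text{filters }U}\ \max\Big\{\sqrt T,\ \ T\|U\|_I^2,\ \ \sqrt T\,\|U\|_E\Big\}. \tag{7}$$
It does not depend on $K$, $m$ or $n$, and the filter $U\equiv1$ shows that $\sqrt T\le\mathcal V\le T$. Our main result is that (7) governs the best performance of every transmit and training policy.

**Theorem 1.** *There is a constant $C=C(K,m,n)$ such that, for all $T\ge3$ and all $b,E>0$,*
$$\Lambda^{-C}\,\mathcal V(T,E)\ \le\ R_T(E)\ \le\ \Lambda^{C}\,\mathcal V(T,E).$$
*Algorithm 1 attains the upper bound with a suitable filter. The lower bound holds even for i.i.d. fading drawn from one of two laws known to the user.*

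*Proof:* See Appendices B–D. ∎

We now evaluate (7). The three corollaries below are proved in Appendix E, and $K,m,n$ are fixed in each.

**Corollary 1 (sublogarithmic energy).** *Fix $b$, and let $E=E_T$ be bounded away from zero with $E_T=o(\log T)$. Then*
$$R_T(E)=T\exp\left(-\big(2\operatorname{arcsinh}(1/b)+o(1)\big)\frac{\log T}{\log(E^{-1}\log T)}\right). \tag{8}$$
*The split-pilot estimator (5) attains this rate.*

*Remark 2.* For fixed $E$, the regret is $o(T)$ but eventually exceeds $T^{1-c}$ for every $c>0$. The horizon needed for an average regret of $\varepsilon$ is
$$(1/\varepsilon)^{(1+o(1))\log\log(1/\varepsilon)/(2\alpha)}.$$
The leading constant depends on the SNR alone. No fixed improvement in the quality of the channel estimates changes it.

*Remark 3.* By (3) and (8), no scheme with bounded pilot energy produces unbiased estimates of $\mathbf M$ with uniformly bounded variance. The gradient oracle assumed in [1, Theorem 2] therefore cannot be built from such pilots.

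**Corollary 2 (high SNR).** *If $b^2\ge(4E)^{-1}\log T\,(\log\log T)^2$, then $R_T(E)$ is within a factor $\Lambda^{O(1)}$ of*
$$\sqrt T+\exp\Big[\big(\sqrt{\log T+2E}-\sqrt{2E}\,\big)^2\Big].$$

**Corollary 3 (logarithmic energy).** *Fix $b$. For every $\beta>0$, the regret exponent*
$$\omega_b(\beta)=\lim_{T\to\infty}\frac{\log R_T(\beta\log T)}{\log T}$$
*exists and does not depend on $K,m,n$. Moreover:*

1. *The function $\omega_b$ is convex and nonincreasing, and it tends to $1$ as $\beta\to0$.*
2. *With $\omega_\infty(\beta)=\max\{\frac12,(\sqrt{1+2\beta}-\sqrt{2\beta})^2\}$, we have*
$$0\le\omega_\infty(\beta)-\omega_b(\beta)\le6e^{-2b\sqrt\beta}.$$
3. *There is a threshold $\beta_b\in(0,\frac1{16}]$ such that $\omega_b(\beta)=\frac12$ if and only if $\beta\ge\beta_b$. As $b\to\infty$, $\beta_b\to\frac1{16}$.*

*Remark 4.* These statements are asymptotic in $T$. We have not optimized the constant $C$ of Theorem 1, which grows with $mn$. Also, (6) involves a Gaussian integral, and we claim computational efficiency only for (5).

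### B. Learning under an Average Energy Constraint

The barrier (8) is caused by the peak constraint. To see this, let $\bar R_T(\bar E)$ be the minimax regret over policies that satisfy $\mathbb E\sum_tE(t)\le\bar ET$ for every channel sequence.

**Theorem 2.** *For $0<\bar E\le1$, with implied constants depending only on $b,K,m,n$,*
$$\bar R_T(\bar E)=\Theta\Big(\min\Big\{T,\sqrt{T/\bar E}\Big\}\Big).$$

*Proof:* See Appendix F. ∎

*Remark 5.* The upper bound applies the random-sample-size technique of [7] to a Neumann series, and is consistent with the Gaussian-signal estimator of [6]. Its interest lies in the comparison with Corollary 1. Over long horizons, pilots of random length and arbitrarily small mean energy have lower worst-case regret than pilots of any fixed peak energy.

## V. Conclusions

We have determined, up to polylogarithmic factors, the regret incurred by a MIMO–OFDM transmitter that learns from noisy pilots. Exponential learning is nearly optimal once its gradient estimates are suitably filtered. Its square-root guarantee, however, requires a peak pilot energy that grows logarithmically with the horizon.

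Our converse uses two transmit antennas and does not cover single-antenna OFDM systems. Other open questions are the exact value of $\beta_b$ at finite SNR, and the additional cost of estimating the interference covariance that defines the effective channel.

## Appendix: Technical Proofs

We first analyze (XL). We then show that (7) is stable under small changes of its parameters, a fact used in both halves of Theorem 1.

### A. Exponential Learning with Biased Gradients

*Proof of Proposition 1:* We begin with the usual potential argument [14]. The Golden–Thompson inequality $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ and Hoeffding's lemma give
$$\log\frac{\operatorname{tr}e^{\gamma\mathbf Y(t)}}{\operatorname{tr}e^{\gamma\mathbf Y(t-1)}}\le\log\operatorname{tr}\big[\mathbf Q(t)e^{\gamma\hat{\mathbf M}(t)}\big]\le\gamma\operatorname{tr}[\mathbf Q(t)\hat{\mathbf M}(t)]+\frac{\gamma^2}2\|\hat{\mathbf M}(t)\|^2.$$
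Let $\mathbf Q^*$ be a best profile in hindsight, which is deterministic, and let $\mathbf D(t)=\mathbf Q^*-\mathbf Q(t)$. Summing over $t$ and using $\log\operatorname{tr}e^{\gamma\mathbf Y(T)}\ge\gamma\operatorname{tr}[\mathbf Y(T)\mathbf Q^*]$, we get
$$\mathbb E\sum_t\operatorname{tr}[\hat{\mathbf M}(t)\mathbf D(t)]\le\frac{\log(Km)}\gamma+\frac{\gamma\Sigma^2T}2=\Sigma\sqrt{2T\log(Km)}. \tag{9}$$

Now drop the index $t$ and put $x=\|\mathbf H\mathbf D\mathbf H^\dagger\|_F$. At any $\mathbf Q'\in\mathcal X$, the second derivative of $\Phi$ in the direction $\mathbf D$ is
$$-\operatorname{tr}\big[\big((\mathbf I+\mathbf H\mathbf Q'\mathbf H^\dagger)^{-1}\mathbf H\mathbf D\mathbf H^\dagger\big)^2\big]\le-\frac{x^2}{(1+b^2)^2}.$$
Also, $\operatorname{tr}[\mathbf R\mathbf H\mathbf D\mathbf H^\dagger]\le\epsilon\sqrt{Kn}\,x$. Hence
$$\Phi(\mathbf Q^*;\mathbf H)-\Phi(\mathbf Q;\mathbf H)\le\mathbb E\big[\operatorname{tr}(\hat{\mathbf M}\mathbf D)\mid\text{past}\big]+\epsilon\sqrt{Kn}\,x-\frac{x^2}{2(1+b^2)^2}.$$
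The last two terms sum to at most $\frac12Kn(1+b^2)^2\epsilon^2$. Together with (9), this proves (3). ∎

### B. Stability of the Extremal Problem

For $\ell>0$, define $g_\ell(z)\ge0$ by
$$\cosh g_\ell(z)=\frac{|z-\ell|+|z+\ell|}{2\ell}.$$
This is the Green function of the complement of $[-\ell,\ell]$: it vanishes on the segment and is harmonic elsewhere. Its level set $\{g_\ell=r\}$ is an ellipse with semi-major axis $\ell\cosh r$, and $g_b(i)=\alpha$.

Suppose $U$ is entire, $|U|\le\epsilon$ on $[-\ell,\ell]$, and $|U|\le A$ on $\{g_\ell=r\}$. The maximum principle applied to $\log|U|$ gives the two-constants inequality
$$|U(z)|\le\epsilon\,(A/\epsilon)^{g_\ell(z)/r}\qquad\text{whenever }g_\ell(z)\le r. \tag{10}$$

From now on, let $\kappa=1-\eta$, $\ell=\kappa b$, $J=[-\ell,\ell]$ and $d_J(z)=\operatorname{dist}(z,J)$.

**Lemma 1.** *Let $1\le a\le1+\eta$, and let $\epsilon,V>0$ satisfy $1\le V/\epsilon\le T$. Suppose $U$ is entire and*
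$$U(ia)=1,\qquad |U|\le\epsilon\ \text{ on }J,\qquad |U(z)|\le V(1+|z|)^2e^{E\,d_J(z)^2}\ \text{ on }\mathbb C.$$
*Then there is a filter $\tilde U$ with $\|\tilde U\|_I\lesssim\epsilon$ and $\|\tilde U\|_{(1-\eta/2)E}\lesssim V$.*

*Proof:* Let $z_0=i(a-\kappa)$ and $U_1(z)=U(\kappa z+z_0)$. Then $|z_0|\le2\eta$ and $U_1(i)=1$.

If $z\in I$, the point $w=\kappa z+z_0$ is within $2\eta$ of $J$. Thus $\cosh g_\ell(w)\le1+2\eta/\ell$, which gives $g_\ell(w)\le2\sqrt{\eta/\ell}\le\Lambda^{-4}$. The ellipse $\{g_\ell=1\}$ lies in the disc of radius $2b$, on which
$$\log(|U|/\epsilon)\le\log T+2\log(1+2b)+4Eb^2\le\Lambda^4.$$
By (10), $|U_1|\le e\,\epsilon$ on $I$.

For every $z\in\mathbb C$, convexity of the square gives
$$d_J(\kappa z+z_0)^2\le(\kappa\,d(z)+2\eta)^2\le\kappa\,d(z)^2+4\eta.$$
Since $E\eta\le1$, it follows that $|U_1(z)|\lesssim V(1+|z|)^2e^{\kappa E\,d(z)^2}$.

It remains to restore the symmetries. Set
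$$U_2(z)=\frac{(i+z)U_1(z)+(i-z)U_1(-z)}{2i},\qquad \tilde U(z)=\frac{U_2(z)+\overline{U_2(\bar z)}}2.$$
The function $U_2$ is even with $U_2(\pm i)=1$, so $\tilde U$ is a filter, and $\|\tilde U\|_I\le e(1+b)\epsilon$. The growth bound follows from
$$(1+|z|)^3\le(1+b+d(z))^3\lesssim e^{\eta E\,d(z)^2/2}.\qquad ∎$$

### C. The Gradient Estimators and the Upper Bound

*Proof of Proposition 2:* We have $|\mathsf C_N|\le1$ on $[-1,1]$ and $\mathsf C_N(i/b)=(-1)^{N/2}\cosh(\alpha N)$. Hence $U$ is a filter with $\|U\|_I\le2e^{-\alpha N}$.

The product in (5) is a polynomial in the entries of $\mathbf H'$ and the conjugates of the entries of $\mathbf H''$. The estimation errors are independent and circularly symmetric, so every nonconstant monomial in these errors has mean zero. The mean of the product is therefore $\mathbf M^U$, which is Hermitian.

The coefficients of $\mathsf C_N$ alternate in sign, so $U(z)=\sum_{j=0}^{N/2}u_j(-z^2)^j$ with $u_j\ge0$ and $\sum_ju_j=1$. Consequently,
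$$F(x)=\sum_{l<N/2}(-x)^l\sum_{j>l}u_j$$
has coefficients of modulus at most one, and
$$\|\hat{\mathbf M}\|\le N(1+\|\mathbf H'\|)^{N/2}(1+\|\mathbf H''\|)^{N/2}.$$
Gaussian moment bounds give $(\mathbb E\|\mathbf H'-\mathbf H\|^N)^{1/N}\le c_1\sqrt{N/E}$ with $c_1=c_1(K,m,n)$. By independence,
$$\mathbb E\|\hat{\mathbf M}\|^2\le N^2\big(1+b+c_1\sqrt{N/E}\big)^{2N}\le[c(1+N/E)]^N.\qquad ∎$$

For general filters we need a form of Bargmann's isometry [15]. Let $v=1/(2E)$ be the variance of each real coordinate of the error in (2).

**Lemma 2.** *Let $\Gamma$ be an entire function on $\mathbb C^D$ with values in a finite-dimensional Hilbert space. Suppose $|\Gamma(\zeta)|\le Ve^{E'|\zeta|^2}$ with $0<E'<E$. Let $\xi,\xi'$ be $\mathcal N(0,v\mathbf I)$ vectors in $\mathbb R^D$, and put $\psi(x)=\mathbb E\,\Gamma(x+i\xi')$. Then*
$$\mathbb E\,\psi(\xi)=\Gamma(0),\qquad \mathbb E|\psi(\xi)|^2\le V^2(1-E'/E)^{-D}.$$

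*Proof:* Write $\Gamma(\zeta)=\sum_{\mathbf j}c_{\mathbf j}\zeta^{\mathbf j}$, and choose $r>1$ with $r^2E'<E$. By Cauchy's inequality, the homogeneous part of degree $l$ is bounded by $Vr^{-l}e^{r^2E'|\zeta|^2}$. The density of $\xi'$ is proportional to $e^{-E|\xi'|^2}$, so we may integrate degree by degree. For every $x$, this gives
$$\psi(x)=\sum_{l\ge0}\sum_{|\mathbf j|=l}c_{\mathbf j}h_{\mathbf j}(x),\qquad h_{\mathbf j}(x)=\mathbb E(x+i\xi')^{\mathbf j}.$$

The $h_{\mathbf j}$ are the Hermite polynomials of $\mathcal N(0,v\mathbf I)$, which are orthogonal with squared norms $\mathbf j!\,v^{|\mathbf j|}$. The monomials $\zeta^{\mathbf j}$ are orthogonal with the same norms under $\zeta\sim\mathcal{CN}(0,v\mathbf I)$. Therefore
$$\sum_{\mathbf j}|c_{\mathbf j}|^2\,\mathbf j!\,v^{|\mathbf j|}=\mathbb E|\Gamma(\zeta)|^2\le V^2\,\mathbb E\,e^{2E'|\zeta|^2}=V^2(1-E'/E)^{-D}.$$
The Hermite series thus also converges to $\psi$ in $L^2$, and both claims follow. ∎

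We will also use the Crouzeix–Palencia theorem [16]. For every square matrix $\mathbf S$ and every entire function $f$,
$$\|f(\mathbf S)\|\le(1+\sqrt2)\max_{\|\mathbf x\|=1}|f(\mathbf x^\dagger\mathbf S\mathbf x)|. \tag{11}$$

*Proof of Proposition 3:* Let $f(z)=F(z^2)$. Outside the two discs of radius $\eta$ centered at $\pm i$, we have $|1+z^2|\ge\eta$. On each disc, $d(z)^2$ varies by at most $4\eta$. By (4) and the maximum principle on these discs,
$$|f(z)|\lesssim Ve^{(1-\eta/2)E\,d(z)^2}\qquad\text{for all }z\in\mathbb C. \tag{12}$$

Fix $k$, and associate with $\mathbf A\in\mathbb C^{n\times m}$ the Hermitian matrix
$$\mathbf S(\mathbf A)=\begin{pmatrix}0&\mathbf A\mathbf Q_k^{1/2}\\ \mathbf Q_k^{1/2}\mathbf A^\dagger&0\end{pmatrix},\qquad \|\mathbf S(\mathbf A)\|\le\|\mathbf A\|.$$
Let $\mathbf S=\mathbf S(\mathbf H_k)+\mathbf S(\mathbf A)+i\,\mathbf S(\mathbf B)$. For a unit vector $\mathbf x$, the number $\mathbf x^\dagger\mathbf S(\mathbf H_k)\mathbf x$ lies in $I$, while $\mathbf x^\dagger\mathbf S(\mathbf A)\mathbf x$ and $\mathbf x^\dagger\mathbf S(\mathbf B)\mathbf x$ are real. Hence
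$$d(\mathbf x^\dagger\mathbf S\mathbf x)^2\le\|\mathbf A\|_F^2+\|\mathbf B\|_F^2=:s^2.$$
The matrix $\mathbf S^2$ is block diagonal, and the upper left block of $f(\mathbf S)=F(\mathbf S^2)$ is the middle factor of $\Gamma_k(\mathbf H_k+\mathbf A,\mathbf B)$. By (11) and (12),
$$\|\Gamma_k(\mathbf H_k+\mathbf A,\mathbf B)\|_F\lesssim V(b+2s)^2e^{(1-\eta/2)Es^2}\lesssim Ve^{(1-\eta/4)Es^2}.$$

Identify $\mathbb C^{n\times m}$ with $\mathbb R^D$, where $D=2mn$, and regard $\mathbf A$ and $\mathbf B$ as the real and imaginary parts of a point $\zeta\in\mathbb C^D$. Then $|\zeta|=s$. Both $\mathbf A+i\mathbf B$ and $\mathbf A^\dagger+i\mathbf B^\dagger$ are complex-linear in $\zeta$, so $\Gamma_k(\mathbf H_k+\mathbf A,\mathbf B)$ is entire in $\zeta$. Lemma 2 now gives
$$\mathbb E\,\hat{\mathbf M}_k=\Gamma_k(\mathbf H_k,0)=\mathbf M_k^U,\qquad \mathbb E\|\hat{\mathbf M}_k\|_F^2\lesssim V^2(4/\eta)^D\lesssim V^2.$$
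Finally, $\Gamma_k(\mathbf A,\mathbf B)^\dagger=\Gamma_k(\mathbf A,-\mathbf B)$ and the law of $\mathbf Z'$ is symmetric, so $\hat{\mathbf M}_k$ is Hermitian. ∎

*Proof of the upper bound in Theorem 1:* Put $\epsilon=\sqrt{2\mathcal V/T}$ and $V=2\mathcal V/\sqrt T$, so that $V/\epsilon=\sqrt{2\mathcal V}\in[1,T]$. By (7), some filter has $\|U\|_I\le\epsilon$ and $\|U\|_E\le V$. Since $d\le d_J$, Lemma 1 applies with $a=1$. Run Algorithm 1 with the resulting filter $\tilde U$ and the estimator (6). Propositions 1 and 3 give
$$\mathbb E[\operatorname{Reg}_T]\lesssim V\sqrt T+\epsilon^2T=4\mathcal V.\qquad ∎$$

### D. The Lower Bound

We first record a two-point bound. Suppose the channels are i.i.d. with one of two laws, labeled $\pm$, and let $\bar\Phi_\pm(\mathbf Q)=\mathbb E_\pm\Phi(\mathbf Q;\mathbf H)$. Assume that, for both signs,
$$\max_{\mathcal X}\bar\Phi_\pm\ \ge\ \max_{\mathcal X}\tfrac12(\bar\Phi_++\bar\Phi_-)+\Delta. \tag{13}$$
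The losses $r_\pm=\max\bar\Phi_\pm-\bar\Phi_\pm$ are then nonnegative and satisfy $r_++r_-\ge2\Delta$. Since $\mathbf Q(t)$ is independent of $\mathbf H(t)$, we also have $\mathbb E_\pm[\operatorname{Reg}_T]\ge\sum_t\mathbb E_\pm r_\pm(\mathbf Q(t))$. If $\mathbb P_\pm$ are the laws of the user's observations and private randomness, it follows that
$$\max_\pm\mathbb E_\pm[\operatorname{Reg}_T]\ge T\Delta\int\min(d\mathbb P_+,d\mathbb P_-). \tag{14}$$
This also bounds the worst-case regret over deterministic sequences from below. By [17, Lemmas 2.3 and 2.6], the integral in (14) is at least $\frac12(\int\sqrt{d\mathbb P_+d\mathbb P_-})^2$ and at least $\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$.

**Step 1: a signed measure that the noise conceals.** Let $\varphi_\theta$ be the density of $\mathcal N(\theta,v)$. For a signed measure $\nu$ on $J$, write $\varphi_\nu=\int\varphi_\theta\,d\nu(\theta)$, and let $\|\nu\|$ be its total variation norm.

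Let $w_0$ be the uniform law on a grid in $J$ that contains $\pm\ell$ and has spacing at most $\sqrt v$. We may take $N_0\le2+2b\sqrt{2E}\le\Lambda^2$ grid points. Comparing with the grid point nearest to $x$ gives
$$\varphi_\theta(x)\le2N_0\,\varphi_{w_0}(x)\qquad(\theta\in J,\ x\in\mathbb R). \tag{15}$$
Set
$$a=\sqrt{1+\eta},\qquad f_a(\theta)=\frac\theta{a^2+\theta^2},\qquad \chi(\nu)^2=\int\frac{\varphi_\nu^2}{\varphi_{w_0}}\,dx.$$
Note that $|f_a|\le\frac12$ on $\mathbb R$.

**Lemma 3.** *There is a signed measure $\nu$ on $J$ with $\|\nu\|\le1$ such that $\delta=\int f_a\,d\nu$ is positive and*
$$T\delta^2\gtrsim\mathcal V,\qquad T\delta^2\chi(\nu)^2\le1.$$

*Proof:* For real $\psi\in L^2(\varphi_{w_0}dx)$, with norm $\|\psi\|$, define the entire function $G_\psi(z)=\int\psi\varphi_z\,dx$. For real $\theta$, a Gaussian integral gives $\int|\varphi_z|^2/\varphi_\theta\,dx=e^{2E|z-\theta|^2}$. Take $\theta\in J$ nearest to $z$. The Cauchy–Schwarz inequality and (15) then yield
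$$|G_\psi(z)|\le\sqrt{2N_0}\,\|\psi\|\,e^{E\,d_J(z)^2}.$$

Let $\tau\in[\sqrt T,T]$, and put $\epsilon=\sqrt{\tau/T}$ and $V=\tau/\sqrt T\ge1$. Suppose that
$$\max_J|f_a-G_\psi|<\epsilon\quad\text{for some }\psi\text{ with }\|\psi\|\le V. \tag{16}$$
Then the function
$$U(z)=\frac{z-(a^2+z^2)G_\psi(z)}{ia}$$
satisfies the hypotheses of Lemma 1, with $\Lambda^2\epsilon$ and $\Lambda^2V$ in place of $\epsilon$ and $V$. Inserting the resulting filter in (7), we find that (16) implies $\mathcal V\le\Lambda^{C_0}\tau$ for an absolute constant $C_0\ge0$.

Assume first that $\mathcal V\ge2\Lambda^{C_0}\sqrt T$, and take $\tau=\mathcal V/(2\Lambda^{C_0})$. Then (16) fails, so the convex set $\{G_\psi|_J:\|\psi\|\le V\}$ is disjoint from the open ball of radius $\epsilon$ around $f_a$ in $C(J)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_1$ with $\|\nu_1\|=1$ and
$$\int f_a\,d\nu_1-\epsilon\ \ge\ \sup_{\|\psi\|\le V}\int\psi\,\varphi_{\nu_1}\,dx=V\chi(\nu_1).$$
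The measure $\nu=\epsilon\,\nu_1/\int f_a\,d\nu_1$ has $\|\nu\|\le1$, $T\delta^2=\tau$ and $\chi(\nu)\le\epsilon/V=\tau^{-1/2}$, as required.

Otherwise $\mathcal V\lesssim\sqrt T$. In this case let $\nu$ be a point mass of weight $(2N_0T)^{-1/4}$ at $\ell$. Since $f_a(\ell)\gtrsim1$, we have $T\delta^2\gtrsim\sqrt T$. By (15), $\chi(\nu)^2\le2N_0(2N_0T)^{-1/2}$, so $T\delta^2\chi(\nu)^2\le1$. ∎

**Step 2: two fading laws.** Take $\nu$ and $\delta$ from Lemma 3, and put
$$w=\tfrac12|\nu|+\big(1-\tfrac12\|\nu\|\big)w_0,\qquad u=\eta\delta.$$
Then $w$ is a probability measure with $w\ge w_0/2$, and $u\le\eta$. Under hypothesis $\pm$, draw $(\theta,s)\in J\times\{-1,1\}$ from the law $\frac12(w\pm\frac s2\nu)(d\theta)$. Under both hypotheses $\theta$ has law $w$, while
$$\mathbb E_\pm[s\,f_a(\theta)]=\pm\delta/2. \tag{17}$$

All channel coefficients are zero except for the first two entries $\mathbf h$ of the first row of $\mathbf H_1$. These are
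$$\mathbf h=\begin{cases}(\theta,\ su)&\text{with probability }p,\\ (0,\ b)&\text{with probability }1-p,\end{cases}$$
where $p$ is chosen in Step 3. The channel is admissible because $\ell^2+u^2\le(1-\eta)b^2+\eta^2\le b^2$.

**Step 3: the two laws require different profiles.** Let $q_1,q_2$ be the first two diagonal entries of $\mathbf Q_1$, and let $q_{12}$ be its $(1,2)$ entry. For $\mathbf h=(\theta,su)$, the rate is
$$\log\big(1+q_1\theta^2+q_2u^2+2su\theta\operatorname{Re}q_{12}\big).$$
Under the equal mixture of the two hypotheses, $s$ is a fair sign independent of $\theta$. Jensen's inequality and $q_1\le1-q_2$ give $\frac12(\bar\Phi_++\bar\Phi_-)(\mathbf Q)\le\Psi(q_2)$, where
$$\Psi(q)=p\int\log\big(1+(1-q)\theta^2+qu^2\big)\,dw+(1-p)\log(1+qb^2).$$

Let $q_*=\eta/(1+\eta+u^2)\in[\eta/3,\eta]$. This value satisfies
$$1+(1-q_*)\theta^2+q_*u^2=(1-q_*)(a^2+\theta^2). \tag{18}$$
Hence $\Psi'(q_*)=-pA_1+(1-p)A_2$, with
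$$A_1=\frac1{1-q_*}\int\frac{\theta^2-u^2}{a^2+\theta^2}\,dw,\qquad A_2=\frac{b^2}{1+q_*b^2}.$$
Since $w(\{\pm\ell\})\ge1/N_0$, we have $\int\theta^2/(a^2+\theta^2)\,dw\ge\Lambda^{-5}\ge u^2$. Thus $0\le A_1\le2$, and clearly $A_2\gtrsim1$. Choose $p=A_2/(A_1+A_2)$, so that $p\gtrsim1$. The concave function $\Psi$ is then maximized at $q_*$.

Define $\mathbf Q^\pm$ by $q_1=1-q_*$, $q_2=q_*$ and $q_{12}=q_{21}=\pm\eta(1-q_*)$, with all other entries zero. These profiles lie in $\mathcal X$ because $\eta^2\le q_*$. Using (17), (18) and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain
$$\bar\Phi_\pm(\mathbf Q^\pm)-\Psi(q_*)=p\,\mathbb E_\pm\log\big(1\pm2\eta u\,s f_a(\theta)\big)\ge p(\eta u\delta-\eta^2u^2).$$
So (13) holds with $\Delta=p\eta^2(1-\eta^2)\delta^2\gtrsim\delta^2$.

**Step 4: the two laws cannot be distinguished.** By Remark 1, we may assume that the user observes (2). Only the real parts $(x,y)$ of the two entries corresponding to $\mathbf h$ are informative, since all other coordinates are independent noise. Under hypothesis $\pm$ their density is $P_0\pm P_1$, where
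$$P_0\ge\frac p4\,\varphi_{w_0}(x)\big[\varphi_u(y)+\varphi_{-u}(y)\big],\qquad P_1=\frac p4\,\varphi_\nu(x)\big[\varphi_u(y)-\varphi_{-u}(y)\big].$$
For the second coordinate,
$$\int\frac{(\varphi_u-\varphi_{-u})^2}{\varphi_u+\varphi_{-u}}\le2\int\big(\sqrt{\varphi_u}-\sqrt{\varphi_{-u}}\big)^2=4\big(1-e^{-Eu^2}\big)\le4Eu^2.$$
Therefore, by Lemma 3,
$$\int\frac{P_1^2}{P_0}\le Eu^2\chi(\nu)^2\le\frac{E\eta^2}T\le\frac1{2T}.$$
The Hellinger affinity of one observation is $\int\sqrt{P_0^2-P_1^2}\ge1-\int P_1^2/P_0\ge1-\frac1{2T}$. The affinity of $T$ independent observations is thus at least $\frac12$. By (14),
$$R_T(E)\ge T\Delta/8\gtrsim T\delta^2\gtrsim\mathcal V.$$
This completes the proof of Theorem 1. ∎

### E. Evaluating the Extremal Problem

Write $L=\log T$. If $\varrho>\log\mathcal V$, some filter $U$ makes the maximum in (7) at most $e^\varrho$. The function $W=e^{(L-\varrho)/2}U$ then satisfies
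$$|W|\le1\ \text{ on }I,\qquad \log|W(z)|\le\frac\varrho2+E\,d(z)^2,\qquad \log|W(i)|=\frac{L-\varrho}2. \tag{19}$$

*Proof of Corollary 1:* Let $\mu=\log(L/E)$, which tends to infinity. Consider the ellipse with foci $\pm b$ and semi-major axis $\sqrt{L/(E\mu)}=e^{\mu/2}/\sqrt\mu$. For large $\mu$ it surrounds $i$, and on it $\log|W|\le\varrho/2+L/\mu$. Apply (10) on $I$, and let $\varrho$ decrease to $\log\mathcal V\le L$. This gives
$$L-\log\mathcal V\le\frac{\alpha L\,(1+2/\mu)}{\operatorname{arccosh}\big(e^{\mu/2}/(b\sqrt\mu)\big)}=(2\alpha+o(1))\frac L\mu, \tag{20}$$
where the $o(1)$ term depends only on $b$ and $\mu$. Since $\log\Lambda=O(\log L)=o(L/\mu)$, Theorem 1 gives the lower bound in (8).

For the upper bound, use (5) with $N$ the largest even integer not exceeding $L/(\mu+\sqrt\mu)$. Then $N\sim L/\mu$, and $1+N/E\le2e^\mu$ for large $T$. By Proposition 2, for a constant $c'$ we may take
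$$\log\Sigma^2=N(\mu+c')\le L-N(\sqrt\mu-c').$$
Hence $\Sigma\sqrt T\le Te^{-2\alpha N}$ for large $T$, and (3) gives $\mathbb E[\operatorname{Reg}_T]=O(Te^{-2\alpha N})$. ∎

**Lemma 4.** *Let $\varrho_*=(\sqrt{L+2E}-\sqrt{2E})^2$, the solution of $\varrho+\sqrt{8E\varrho}=L$. Then*
$$\max\Big\{\frac L2,\ \varrho_*-6Le^{-2b\sqrt{E/L}}\Big\}\le\log\mathcal V\le\max\Big\{\frac L2,\ \varrho_*+\log4\Big\}.$$

*Proof:* For the upper bound, take $U(z)=\cos(\xi z)/\cosh\xi$ with $\xi=\sqrt{2E\varrho_*}=(L-\varrho_*)/2$. We have
$$|\cos\xi z|\le e^{\xi d(z)}\le e^{\xi^2/(4E)+E\,d(z)^2}.$$
It follows that $T\|U\|_I^2\le4e^{\varrho_*}$ and $\sqrt T\|U\|_E\le2e^{\varrho_*}$.

For the lower bound we may assume $\log\mathcal V<L$, since $\varrho_*\le L$. Take $\varrho\in(\log\mathcal V,L]$, so that $\varrho\ge L/2$, and put $Y=\sqrt{\varrho/(2E)}$. We claim that
$$\varrho+\sqrt{8E\varrho}=\varrho+\frac{2\varrho}Y\ \ge\ L-6Le^{-2b\sqrt{E/L}}. \tag{21}$$

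This is immediate if $Y\le1$. If $Y>1$, consider the rectangle $|x|\le b$, $0\le y\le Y$. By (19), $\log|W(x+iy)|$ is at most $\varrho$ on the rectangle and at most $0$ on its bottom side. It is therefore bounded on the boundary, and hence inside, by the harmonic function
$$\frac{\varrho y}Y+\sqrt2\,\varrho\,\frac{\cosh\frac{\pi x}{2Y}}{\cosh\frac{\pi b}{2Y}}\cos\Big(\frac{\pi y}{2Y}-\frac\pi4\Big).$$
Evaluating at $i$ gives
$$\frac{L-\varrho}2\le\frac\varrho Y+2\sqrt2\,\varrho\,e^{-\pi b/(2Y)}.$$
Since $\varrho\le L$ and $\pi/(2Y)\ge2\sqrt{E/L}$, this proves (21).

The left side of (21) increases in $\varrho$ with slope at least one, and it equals $L$ at $\varrho_*$. Hence $\varrho\ge\varrho_*-6Le^{-2b\sqrt{E/L}}$. Now let $\varrho$ decrease to $\log\mathcal V$. ∎

*Proof of Corollary 2:* The hypothesis gives $6Le^{-2b\sqrt{E/L}}\le6$. Combine Lemma 4 with Theorem 1. ∎

*Proof of Corollary 3:* Definition (7) makes sense for all real $T\ge1$, so we may set $\sigma(L,E)=\log\mathcal V(e^L,E)$. A product of filters is a filter, and
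$$\|U_1U_2\|_I\le\|U_1\|_I\|U_2\|_I,\qquad \|U_1U_2\|_{E_1+E_2}\le\|U_1\|_{E_1}\|U_2\|_{E_2}.$$
Consequently,
$$\sigma(L_1+L_2,E_1+E_2)\le\sigma(L_1,E_1)+\sigma(L_2,E_2). \tag{22}$$
The function $L\mapsto\sigma(L,\beta L)$ is subadditive and lies between $L/2$ and $L$. By Fekete's lemma, $\sigma(L,\beta L)/L$ converges, and by Theorem 1 the limit is $\omega_b(\beta)$.

Monotonicity follows from (7). Convexity follows from (22) with $L_1=\lambda L$, $L_2=(1-\lambda)L$ and $E_j=\beta_jL_j$. Inequality (20) with $\mu=\log(1/\beta)$ shows that $\omega_b(\beta)\to1$ as $\beta\to0$. This proves part 1.

Part 2 follows by dividing the bounds of Lemma 4 by $L$.

For part 3, note that $\omega_\infty(\beta)=\frac12$ exactly when $\beta\ge\frac1{16}$. The function $\omega_b$ is convex, hence continuous on $(0,\infty)$. It is also nonincreasing, lies between $\frac12$ and $\omega_\infty$, and tends to $1$ at zero. The set where it equals $\frac12$ is therefore $[\beta_b,\infty)$ for some $\beta_b\in(0,\frac1{16}]$. For each $\beta<\frac1{16}$, part 2 gives $\omega_b(\beta)>\frac12$ for all large $b$. Hence $\beta_b\to\frac1{16}$. ∎

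### F. Learning with Pilots of Random Length

*Proof of Theorem 2:* In this proof, constants depend only on $b,K,m,n$. Rates are bounded, so the regret is always $O(T)$.

For the upper bound, let $\lambda=1/(1+b^2)$ and $\mathbf S=\mathbf I-\lambda(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger)$. Then $\|\mathbf S\|\le1-\lambda$ and
$$\mathbf M=\lambda\sum_{j\ge0}\mathbf H^\dagger\mathbf S^j\mathbf H.$$
Given independent channel estimates $\hat{\mathbf H}^{(1)},\hat{\mathbf H}^{(2)},\dots$ of energy $E_0$ each, set
$$\hat{\mathbf S}_l=\mathbf I-\lambda\big(\mathbf I+\hat{\mathbf H}^{(2l+1)}\mathbf Q\hat{\mathbf H}^{(2l+2)\dagger}\big),\qquad l\ge1.$$
These matrices are independent with mean $\mathbf S$. Put $r=1-\lambda/2$, and fix $E_0\ge1$ so large that $\mathbb E\|\hat{\mathbf S}_l\|^2\le r^2$ for all admissible $\mathbf H$ and $\mathbf Q$.

Let $p=\bar E(1-r)/(2E_0)$. With probability $1-p$, send no pilot and set $\hat{\mathbf M}=0$. For each $j\ge0$, with probability $p(1-r)r^j$, collect $2j+2$ estimates and let $\hat{\mathbf M}$ be the Hermitian part of
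$$\frac\lambda{p(1-r)r^j}\,\hat{\mathbf H}^{(1)\dagger}\hat{\mathbf S}_1\cdots\hat{\mathbf S}_j\hat{\mathbf H}^{(2)}.$$
The mean pilot energy is $2pE_0/(1-r)=\bar E$. By independence, $\mathbb E\hat{\mathbf M}=\mathbf M$ and
$$\mathbb E\|\hat{\mathbf M}\|^2=O\Big(p^{-1}\sum_jr^j\Big)=O(1/\bar E).$$
Proposition 1 with $\epsilon=0$ gives regret $O(\sqrt{T/\bar E})$.

For the lower bound, let $\delta=\min\{1,(\bar ET)^{-1/2}\}$. Under hypothesis $\pm$, a fair coin in each slot selects $\mathbf h=\frac b2(1,\pm\delta)$ or $\mathbf h=\frac b2(\pm\delta,1)$, placed in the channel as in Appendix D. By Jensen's inequality,
$$\tfrac12(\bar\Phi_++\bar\Phi_-)\le\log\big(1+b^2(1+\delta^2)/8\big).$$
Beamforming along $(1,\pm1)/\sqrt2$ achieves $\log(1+b^2(1+\delta)^2/8)$ under hypothesis $\pm$. Thus (13) holds with $\Delta=\Omega(\delta)$.

Even if each coin is revealed after its slot, the chain rule gives
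$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le b^2\delta^2\,\mathbb E_+\sum_tE(t)\le b^2.$$
By (14), $\bar R_T(\bar E)=\Omega(T\delta)$, as claimed. ∎
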